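# The Minimax Sample Complexity of Matrix Completion with Random Incomplete Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information for matrix completion often covers only part of the column and row spaces. Chang, Zhang and Zhang (2025) proposed orthogonal complement matrix completion (OCMC) for this setting and argued that its sample complexity falls quadratically with the completeness level. We determine the best possible dependence for exact recovery from noiseless, uniformly sampled entries. The target is any real $n\times n$ matrix of rank $r$ and incoherence at most $\mu$, where $\mu\ge2$. As in their synthetic experiments, $d$ Gaussian directions of each singular space are known. For $1\le d<r$ and constant failure probability, the minimax number of entries has order

$$\min\Big\{n^2,\ \mu rn\Big(\log\frac rd+\frac{\log n}{d}\Big)+\mu^2r^2\log r\Big\}.$$

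When $d\log(\mu r)=o(\log n)$, the threshold is sharp and equals $(1+o(1))\,\mu rn\log n/(d+1)$. In contrast, for $\mu r=n^{o(1)}$, OCMC needs $(1-o(1))\,\mu rn\log n$ entries in the worst case, for every weight and every completeness level. Our upper bounds are information-theoretic, and no polynomial running time is claimed.

## 1. Introduction

Matrix completion reconstructs a low-rank matrix from a sample of its entries, and is used in recommendation and multi-label learning. Without side information, its worst-case cost is now known. Order $\mu rn\log n$ random entries are necessary (Candès & Tao, 2010), and nuclear norm minimization attains this order (Hariri, 2026; Yan et al., 2026). When the column and row spaces are fully known, the problem reduces to linear regression on an $r\times r$ core (Xu et al., 2013; Chen, 2015).

Available features usually lie between these extremes. Chang et al. (2025) describe this by a completeness level $\eta=d/r$, where $d$ of the $r$ directions are known on each side. From a generalization bound for OCMC, they infer that the required number of entries decreases quadratically as $\eta$ grows.

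However, they give no lower bound, and counting parameters does not settle the question. There are $2(r-d)(n-r)+r^2$ free parameters, which suggests that a few known directions are nearly worthless. We show that a few random directions already lower the worst-case cost by a large factor. To our knowledge, matching bounds over the incoherent class were not previously known for growing $d<r$. Related work and borrowed ideas are described in Appendix A.

**Main contributions.** All results concern the model of Section 2.

- For all $1\le d<r$, we determine the minimax sample complexity up to absolute constants, jointly in $n,r,\mu,d$ and the failure probability (Theorem 3.3). Completeness enters through $\log(1/\eta)$ and $1/\eta$. In particular, no estimator achieves exact recovery at a cost that decays like $(1-\eta)^2$.

- For $d\log(\mu r)=o(\log n)$, we find the exact leading constant (Theorem 3.4). With one known direction, half of $\mu rn\log n$ entries suffice, and with two directions, a third.

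- We give a matrix on which OCMC needs $(1-o(1))\mu rn\log n$ entries when $\mu r=n^{o(1)}$. This holds even with perfect side information and a weight chosen after seeing the data (Theorem 5.1).

**Notations:** For a subspace $\mathcal C\subseteq\mathbb R^E$ and $S\subseteq E$, let $\mathcal C|_S$ be its restriction to $S$, and let $\mathcal C(S)$ be the subspace of vectors supported in $S$. We call $S$ an *information set* if the restriction $\mathcal C\to\mathbb R^S$ is bijective. The *nullity* of $\Omega$ on $\mathcal C$ is $\dim\mathcal C(E\setminus\Omega)$. The space $\mathcal W\otimes\mathcal Z$ consists of the matrices with columns in $\mathcal W$ and rows in $\mathcal Z$. The symbols $O,\lesssim,\asymp$ hide absolute constants.

## 2. Matrix Completion Model with Random Side Information

### 2.1. From Completeness Level to Minimax Complexity

Fix $2\le\mu\le n/r$ and put $\ell=n/(\mu r)\ge1$. Let $\mathcal M$ be the set of rank-$r$ matrices $R\in\mathbb R^{n\times n}$ whose compact SVD $R=U\Sigma V^T$ satisfies

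$$\max_i\|U^Te_i\|_2^2\le1/\ell,\qquad\max_j\|V^Te_j\|_2^2\le1/\ell .$$

Write $\mathcal U=\mathrm{col}(R)$ and $\mathcal V=\mathrm{row}(R)$. We make no genericity or conditioning assumption on $R$.

Following Section 5.1 of Chang et al. (2025), the side information is

$$A=UT_A,\qquad B=VT_B,$$

where $T_A,T_B\in\mathbb R^{r\times d}$ have independent standard Gaussian entries.

A *sample of rate* $\rho$ contains each position independently with probability $1-e^{-\rho}$. Rates add under unions of independent samples. An estimator knows the parameters, may be randomized, and sees $A$, $B$, an independent sample $\Omega$, and $R|_\Omega$.

For $0<\delta\le1/4$, let $\rho^*$ be the infimum of the rates at which some estimator returns $R$ with probability at least $1-\delta$ for every $R\in\mathcal M$. The *minimax sample complexity* is $m^*=n^2(1-e^{-\rho^*})$. We will compare $\rho^*$ with

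$$\Phi=\frac1\ell\Big(\log\frac rd+\frac{\log(n/\delta)}d\Big)+\frac{\log(r/\delta)}{\ell^2}.\tag{1}$$

### 2.2. Spread Subspaces

**Definition 2.1.** A subspace $\mathcal C\subseteq\mathbb R^E$ is *$\sigma$-spread* if $\dim\mathcal C(S)\le|S|/\sigma$ for all $S\subseteq E$.

For $R\in\mathcal M$, both $\mathcal U$ and $\mathcal V$ are $\ell$-spread. Indeed, the projector onto $\mathcal U(S)$ has diagonal entries at most $1/\ell$ on $S$ and zero elsewhere, and its trace is $\dim\mathcal U(S)$. The upper bounds use incoherence only through this property.

## 3. Recovery Analysis

### 3.1. Hard Instances

Put $b=\lceil\ell\rceil\le2\ell$, so that $rb\le n$. Fix $r$ disjoint blocks of size $b$ in $[n]$, and let the columns of $V_0\in\mathbb R^{n\times r}$ be their normalized indicators.

**Lemma 3.1.** *Let $d<r$ and $q=e^{-\rho b}$. Every estimator has worst-case success probability over $\mathcal M$ at most*

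$$\min\Big\{\mathbb P\big(\mathrm{Bin}(r,q)\le d\big)^n,\ \big(1-e^{-\rho b^2}\big)^{r^2}\Big\}.$$

*Proof.* Consider the full-rank matrices $G\in\mathbb R^{n\times r}$ whose column space has all leverage scores strictly below $1/\ell$. They form an open set. It is nonempty, because block indicators of size $\lfloor n/r\rfloor>\ell$ qualify. Draw $G$ from a density on this set, and put $R=GV_0^T\in\mathcal M$.

We may generate $A=G\Theta$ with $\Theta=(G^TG)^{-1/2}T_A$, and $B=V_0T_B$. The pair $(G,\Theta)$ has a joint density. Condition on $\Theta$, $B$, $\Omega$ and the estimator's randomness. Then $G$ still has a density, and the remaining data $(G\Theta,(GV_0^T)|_\Omega)$ are linear in $G$.

Suppose that some row of $\Omega$ misses at least $d+1$ blocks. The corresponding row of $G$ enters the data through at most $d+(r-d-1)<r$ linear functionals, so the data map has a nonzero kernel vector. The set of correctly recovered $G$ meets each line in that direction at most once. By Fubini's theorem it is a null set. The numbers of missed blocks in the $n$ rows are independent $\mathrm{Bin}(r,q)$ variables, which gives the first bound.

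For the second bound, take $R=V_0MV_0^T$ with $M$ standard Gaussian. The side information is independent of $M$. Recovery therefore requires an observation in each of the $r^2$ blocks of size $b\times b$. ∎

### 3.2. Main Results

The main work is to show that these obstructions determine the answer. The following lemma does so for the linearized problem, and is proved in Appendix B.

**Lemma 3.2.** *Let $\mathcal U,\mathcal V\subseteq\mathbb R^n$ be $r$-dimensional and $\ell$-spread. Let $1\le d<r$ and $s=r-d+1$. Let $\mathcal U_s\subseteq\mathcal U$ and $\mathcal V_s\subseteq\mathcal V$ be independent, uniformly random $s$-dimensional subspaces. There is an absolute constant $C$ such that, with probability at least $1-\delta$, an independent sample of rate at least $C\Phi$ has nullity zero on*

$$\mathcal T=\mathbb R^n\otimes\mathcal V_s+\mathcal U_s\otimes\mathbb R^n+\mathcal U\otimes\mathcal V.\tag{2}$$

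**Theorem 3.3.** *For all $1\le d<r$, $2\le\mu\le n/r$ and $0<\delta\le1/4$, we have $\rho^*\asymp\Phi$. Consequently,*

$$m^*\asymp\min\Big\{n^2,\ \mu rn\Big(\log\frac rd+\frac{\log(n/\delta)}d\Big)+\mu^2r^2\log\frac r\delta\Big\}.$$

*Proof.* The upper bound is proved in Section 4. For the lower bound, suppose that both quantities in Lemma 3.1 are at least $1-\delta$. Note that $1-\delta\ge e^{-2\delta}$.

A binomial variable reaches the integer part of its mean with probability at least $1/2$, so $rq<d+1$. Since $\mathbb P(\mathrm{Bin}(r,q)>d)\ge q^{d+1}$, we also have $nq^{d+1}\le2\delta$. The second quantity gives $r^2e^{-\rho b^2}\le2\delta$. Hence

$$\rho\ge\max\Big\{\frac1b\log\frac r{d+1},\ \frac{\log(n/(2\delta))}{b(d+1)},\ \frac{\log(r/\delta)}{b^2}\Big\}.$$

Using $b\le2\ell$ and $\log\frac rd\le\log\frac r{d+1}+\frac1d$, we obtain $\rho\gtrsim\Phi$. ∎

Table 1 lists the resulting regimes.

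*Table 1. Order of $m^*$ for constant $\delta$ and $\mu r\le\sqrt n$.*

| Known directions | Order of $m^*$ |
|---|---|
| $1\le d\le r/2$ and $d\log(r/d)\le\log n$ | $\mu rn\log n/d$ |
| $1\le d\le r/2$ and $d\log(r/d)\ge\log n$ | $\mu rn\log(r/d)$ |
| $r/2\le d<r$ | $\mu n\,(r-d+\log n)$ |

When few directions are known, Lemma 3.1 also has the right constant.

**Theorem 3.4.** *Let $n\to\infty$ with $\mu\ge2$, $1\le d<r$ and $d\log(\mu r)=o(\log n)$. For every fixed $\delta\in(0,1/4]$,*

$$m^*=(1+o(1))\,\frac{\mu rn\log n}{d+1}.$$

The proof is given in Appendix C.

## 4. List-and-Test Algorithm

Lemma 3.2 only excludes infinitesimal deformations of $R$. To exclude distant solutions, we reserve one side direction as a test.

Let $A',B'\in\mathbb R^{n\times f}$ have full column rank, where $0\le f<r$. Call $X$ *consistent* if it has rank $r$, agrees with $R$ on $\Omega$, and satisfies $\mathrm{col}(A')\subseteq\mathrm{col}(X)$ and $\mathrm{col}(B')\subseteq\mathrm{row}(X)$. Define

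$$\mathcal T(X)=\{YX+XZ+XWX:\ Y,Z,W\in\mathbb R^{n\times n},\ YA'=0,\ B'^TZ=0\}.$$

For $F\subseteq[n]^2$, call a consistent $X$ *locked on $F$* if every $H\in\mathcal T(X)$ that vanishes on $\Omega$ also vanishes on $F$.

**Lemma 4.1.** *The matrices locked on $F$ have only finitely many restrictions to $F$.*

*Proof.* By the Tarski–Seidenberg theorem, these matrices form a semialgebraic set. Such a set is a finite union of connected smooth manifolds (Bochnak et al., 1998, Chapter 2). It suffices to show that $X|_F$ is constant along every smooth path $X(\tau)$ of locked matrices.

Locally, complete $A'$ and $B'$ to bases $P(\tau)$ and $Q(\tau)$ of the column and row spaces, using fixed columns and rows of $X(\tau)$. Then $X=PMQ^T$ with smooth factors, and

$$\dot X=(\dot PP^+)X+X(\dot QQ^+)^T+P\dot MQ^T .$$

The first $f$ columns of $\dot P$ and $\dot Q$ vanish, so $\dot PP^+A'=0$ and $\dot QQ^+B'=0$. Thus $\dot X\in\mathcal T(X)$. Since $\dot X|_\Omega=0$, we conclude that $\dot X|_F=0$. ∎

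---

**Algorithm 1** List-and-Test

1. **Input:** $A=[A',a]$ and $B=[B',b']$, where $a,b'$ are the last columns; the sample $\Omega$; the values $R|_\Omega$; the rank $r$.
2. Using $A'$ and $B'$, list all consistent matrices that are locked on $[n]^2$.
3. **Output:** any listed $X$ with $a\in\mathrm{col}(X)$ and $b'\in\mathrm{row}(X)$, or $0$ if there is none.

---

*Proof of the upper bound in Theorem 3.3.* The space $\mathcal T(R)$ has the form (2), with

$$\mathcal V_s=R^T\big(\mathcal U\cap\mathrm{col}(A')^\perp\big),\qquad\mathcal U_s=R\big(\mathcal V\cap\mathrm{col}(B')^\perp\big).$$

These are images of independent uniform subspaces under fixed isomorphisms. Their joint law therefore has the same null sets as the uniform law. For fixed $\Omega$, nullity zero is a maximal-rank condition on a matrix that depends polynomially on spanning vectors of the two subspaces. It thus holds for almost every pair or for none. Lemma 3.2 now shows that, at rate $C\Phi$, the nullity on $\mathcal T(R)$ is zero with probability at least $1-\delta$. On this event, $R$ is listed and passes the test.

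The list is finite and independent of $(a,b')$. A Gaussian vector in $\mathcal U$ almost surely avoids any fixed subspace not containing $\mathcal U$, and likewise for $\mathcal V$. So every $X$ that passes has column space $\mathcal U$ and row space $\mathcal V$. Then $X-R\in\mathcal U\otimes\mathcal V\subseteq\mathcal T(R)$ vanishes on $\Omega$, which forces $X=R$. ∎

## 5. Comparison with OCMC

### 5.1. A Lower Bound for Every Weight

Let $\Pi_A$ and $\Pi_B$ project onto $\mathrm{col}(A)^\perp$ and $\mathrm{col}(B)^\perp$. The OCMC model is

$$\min_X\ \|X\|_*+\lambda\|\Pi_AX\Pi_B\|_*\quad\text{s.t. }X|_\Omega=R|_\Omega.\tag{3}$$

**Theorem 5.1.** *Let $R=V_0V_0^T\in\mathcal M$ and $0\le d\le r$. The probability that $R$ minimizes (3) for some $\lambda\ge0$ is at most $\exp(-be^{-\rho b})$. In particular, if $\mu r=n^{o(1)}$, exact recovery by OCMC with constant probability requires $(1-o(1))\mu rn\log n$ entries.*

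*Proof.* Almost surely, $Q=\Pi_AR\Pi_B$ has rank $r-d$. Let $E$ be obtained from $Q$ by replacing its nonzero singular values by ones. Put $\gamma_i=\langle E,e_ie_i^TR\rangle$, so that $\sum_i\gamma_i=\|Q\|_*\ge0$.

The columns of $E$ and $R$ lie in $\mathrm{col}(V_0)$. Hence $\gamma_i$ is constant on each block and zero outside the blocks. We can therefore choose a block on which $\gamma_i\ge0$, and this choice does not depend on $\Omega$.

For $i$ in that block, let $X_\tau=R-\tau e_ie_i^TR$. For small $\tau$, this matrix has rank $r$. Also $\Pi_AX_\tau\Pi_B$ has rank $r-d$, because $R\Pi_B$ has that rank. The nuclear norm is differentiable along smooth paths of constant rank. The objective of (3) thus has derivative $-1/b-\lambda\gamma_i<0$ at $\tau=0$, for every $\lambda\ge0$.

If none of the $b$ nonzero entries of row $i$ is observed, then $X_\tau$ is feasible. So $R$ can be optimal only if each of the $b$ rows of the block has such an observation. This has probability $(1-e^{-\rho b})^b$. ∎

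In the range of Theorem 3.4, OCMC is therefore suboptimal by a factor of at least $(1-o(1))(d+1)$. For fixed $\eta\in(0,1)$, $r\ge\log n$ and $\mu r=n^{o(1)}$, it loses a factor of order at least $\log n$.

### 5.2. Discussion

- *Randomness of the directions is necessary.* Suppose an adversary chooses the known directions. In Lemma 3.1, let $A$ be the first $d\le r-1$ columns of $G$. A row that misses the last block is then unrecoverable, so the success probability is at most $(1-e^{-\rho b})^n$. One adversarially missing direction already forces the rate $\rho\gtrsim\log n/\ell$ of completion without side information.

- *Relation to the quadratic claim.* Chang et al. (2025) measure average loss, whereas our theorems concern exact recovery. Their Theorem 3.3, however, also fails as stated for average loss. Take the all-ones matrix, perfect side information, uniform sampling, the loss $\min\{|x-y|,1\}$, and their constraint levels $\mathcal X=n$ and $\mathcal P=0$. Setting the unobserved rows to zero gives a feasible matrix with zero empirical loss and expected loss at least $1-|\Omega|/n$. At fixed confidence, their bound would be $O(|\Omega|^{-1/2})$.

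## 6. Conclusion

We determined the minimax sample complexity of exact completion with random incomplete side information, and its leading constant when few directions are known. The first directions divide the coupon-collector cost by $d+1$, and later ones act through $\log(1/\eta)$. For $\mu r=n^{o(1)}$, OCMC obtains neither gain in the worst case. We leave open whether a polynomial-time or noise-stable method can attain these rates.

## References

- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Candès, E. J. and Tao, T. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
- Chang, G., Zhang, W., and Zhang, L. Matrix completion with incomplete side information via orthogonal complement projection. *ICML*, 2025.
- Chen, Y. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.
- Chiang, K.-Y., Hsieh, C.-J., and Dhillon, I. S. Matrix completion with noisy side information. *NeurIPS*, 2015.
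- Edmonds, J. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards B*, 1965.
- Eftekhari, A., Yang, D., and Wakin, M. B. Weighted matrix completion and recovery with prior subspace information. *IEEE Trans. Inf. Theory*, 2018.
- Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- Garamvölgyi, D., Jackson, B., Jordán, T., and Villányi, S. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.
- Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.
- Karger, D. R. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.*, 1998.
- Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. Matrix completion in almost-verification time. *FOCS*, 2023.
- Király, F. J., Theran, L., and Tomioka, R. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.
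- Lew, A., Nevo, E., Peled, Y., and Raz, O. E. Sharp threshold for rigidity of random graphs. *Bull. London Math. Soc.*, 2023.
- Pimentel-Alarcón, D., Boston, N., and Nowak, R. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.
- Singer, A. and Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.
- Xu, M., Jin, R., and Zhou, Z.-H. Speedup matrix completion with side information: Application to multi-label learning. *NeurIPS*, 2013.
- Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
- Yang, Y. and Ma, C. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

## A. Related Work

**Transductive Matrix Completion:** Hariri (2026) and Yan et al. (2026) prove the optimal order $\mu rn\log n$. Yan et al. also use the support inequality of Definition 2.1 as an algebraic form of incoherence. Block instances and the missed-row argument are due to Candès and Tao (2010), and Lemma 3.1 extends that argument to rows missing several blocks. For generic matrices of fixed rank, Garamvölgyi et al. (2025) obtain a sharp threshold asymptotic to $n\log n$. Genericity excludes the instances that govern our bounds.

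**Inductive Matrix Completion:** Xu et al. (2013) and Chen (2015) assume that the features contain both singular spaces. Chiang et al. (2015) and Yang and Ma (2026) bound the error caused by inexact features. The closest exact-recovery result that we know is that of Eftekhari et al. (2018). They save a logarithmic factor over the earlier $\mu rn\log^2n$ guarantee, given accurate estimates of the whole singular spaces. In our setting, $r-d$ directions are entirely absent.

**Proof Techniques:** The linearized view of completion comes from Singer and Cucuringu (2010) and Király et al. (2015). Pimentel-Alarcón et al. (2016) use extra generic columns to pass from finitely many completions to one. Lemma B.1 is a version of random sampling in matroids (Karger, 1998). The perturbation step in Lemma B.4 is classical for matrix spaces of bounded rank (Flanders, 1962). Solving a large submatrix and then extending it follows the strategies of Lew et al. (2023) and Kelner et al. (2023). Our additions are the dimension inequality of Lemma B.4 and its iteration in Lemma B.5.

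## B. Proof of Lemma 3.2

The proof uses the side directions in rounds. Each round confines the unobserved deformations to smaller column and row spaces, at the cost of discarding a few rows and columns. A final step restores the discarded part.

### B.1. Sampling a Spread Subspace

**Lemma B.1.** *Let $\mathcal C$ be $\sigma$-spread of dimension $D$, and let $\nu$ be the nullity of a sample of rate $\rho$. Then $\mathbb E\nu\le De^{-\rho\sigma}$, and for every integer $k\ge1$,*

$$\mathbb P(\nu\ge k)\le\Big(\frac{eD}k e^{-\rho\sigma}\Big)^k,\tag{4}$$

$$\mathbb P(\nu\ge k)\le e\Big(\frac Dk e^{-\rho\sigma/2}\Big)^k.\tag{5}$$

*Proof.* Reveal the coordinates at independent exponential times of rate one. Suppose that the subspace vanishing on the revealed coordinates has dimension $j$. Its support consists of at least $j\sigma$ unrevealed coordinates, and revealing any of them lowers the dimension by one. So the nullity is dominated by a pure death process with rates $j\sigma$. At time $\rho$, that process has law $\mathrm{Bin}(D,e^{-\rho\sigma})$. This gives the expectation bound and (4).

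For $k\le D$, the time $\tau$ that it takes to fall below $k$ is a sum of independent exponentials with rates $k\sigma,\dots,D\sigma$. Hence

$$\mathbb Ee^{k\sigma\tau/2}=\prod_{j=k}^D\Big(1-\frac k{2j}\Big)^{-1}\le\exp\Big(\sum_{j=k}^D\frac kj\Big)\le e\,(D/k)^k .$$

Markov's inequality gives (5). ∎

**Lemma B.2.** *Let $\mathcal C$ be $\sigma$-spread, and give its coordinates weights $c_j\ge0$. Then some information set has weight at most $\sigma^{-1}\sum_jc_j$.*

*Proof.* Scan the coordinates in order of increasing weight, and keep those that raise the rank. For $S_y=\{j:c_j>y\}$, the number of kept coordinates in $S_y$ is $\dim\mathcal C(S_y)\le|S_y|/\sigma$. Integrate over $y\ge0$. ∎

### B.2. Two Dimension Inequalities

In this subsection, consider arbitrary nested spaces $\mathcal U_t\subseteq\mathcal U\subseteq\mathcal W\subseteq\mathbb R^I$ and $\mathcal V_t\subseteq\mathcal V\subseteq\mathcal Z\subseteq\mathbb R^J$, where subscripts denote dimensions. Define

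$$\mathcal T_t(\mathcal W,\mathcal Z)=\mathcal W\otimes\mathcal V_t+\mathcal U_t\otimes\mathcal Z+\mathcal U\otimes\mathcal V .$$

In bases adapted to the two chains, all these tensor products are coordinate subspaces. It follows that

$$\mathcal T_t(\mathcal W,\mathcal Z)=\mathcal T_t(\mathbb R^I,\mathbb R^J)\cap(\mathcal W\otimes\mathcal Z).\tag{6}$$

Moreover, every $H$ in this space satisfies

$$H^Ty\in\mathcal V_t\ \text{ for }y\perp\mathcal U,\qquad Hz\in\mathcal U_t\ \text{ for }z\perp\mathcal V.\tag{7}$$

We say that $\mathcal U_t$ is in *general position* if every $t$-subset of an information set of $\mathcal U$ is an information set of $\mathcal U_t$.

**Lemma B.3.** *Suppose that $\mathcal U,\mathcal V$ are $\sigma$-spread with dimensions at least $r/2$, and that $\mathcal U_t,\mathcal V_t$ are in general position. Suppose also that, for all coordinate sets $S$,*

$$\dim\mathcal W(S)-\dim\mathcal U(S)\le\kappa|S|,\qquad\dim\mathcal Z(S)-\dim\mathcal V(S)\le\kappa|S|.\tag{8}$$

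*Then $\mathcal T_t(\mathcal W,\mathcal Z)$ is $\big(\frac{4\kappa t}{r\sigma}+\frac1{\sigma^2}\big)^{-1}$-spread.*

*Proof.* Fix $S\subseteq I\times J$ with column sections $S_j\subseteq I$, and consider the matrices $H$ in this space that are supported in $S$. By Lemma B.2, $\mathcal V$ has an information set $J'$ with $\sum_{j\in J'}|S_j|\le|S|/\sigma$. Its $t$ lightest elements form an information set $J''$ of $\mathcal V_t$, of weight at most $2t|S|/(r\sigma)$.

Column $j$ of $H$ lies in $\mathcal W(S_j)$. By (8), requiring it to lie in $\mathcal U$ imposes at most $\kappa|S_j|$ linear conditions. Impose these conditions for $j\in J''$. For every $y\perp\mathcal U$, the vector $H^Ty\in\mathcal V_t$ now vanishes on $J''$, and hence is zero. So all columns of $H$ lie in $\mathcal U$.

Treat the rows in the same way. After at most $4\kappa t|S|/(r\sigma)$ conditions in total, $H$ lies in $\mathcal U\otimes\mathcal V$. It is then determined by its columns in $J'$. These range over a space of dimension at most $\sum_{j\in J'}\dim\mathcal U(S_j)\le|S|/\sigma^2$. ∎

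The next lemma is the source of the gain from random directions.

**Lemma B.4.** *Let $\Omega$ have nullity $\nu$ on $\mathcal T_t(\mathcal W,\mathcal Z)$, and let $1\le h<t$. For $\mathcal U_h\subseteq\mathcal U_t$ and $\mathcal V_h\subseteq\mathcal V_t$, put*

$$\mathcal W'=\mathcal U+\sum_H\mathrm{col}(H),\qquad\mathcal Z'=\mathcal V+\sum_H\mathrm{row}(H),$$

*where the sums run over all $H\in\mathcal T_h(\mathcal W,\mathcal Z)$ that vanish on $\Omega$. For almost every pair $(\mathcal U_h,\mathcal V_h)$,*

$$\dim(\mathcal W'/\mathcal U)+\dim(\mathcal Z'/\mathcal V)\le\frac{\nu}{t-h}.$$

*Proof.* For $\theta=(u_1,\dots,u_h,v_1,\dots,v_h)\in\mathcal U_t^h\times\mathcal V_t^h$, define a linear map on $\mathcal W^h\times\mathcal Z^h\times(\mathcal U\otimes\mathcal V)$ by

$$\Lambda_\theta(w,z,M)=\Big(\sum_aw_av_a^T+\sum_au_az_a^T+M\Big)\Big|_\Omega .$$

It depends affinely on $\theta$. For almost every $\theta$, its rank is maximal over all $\theta$, and the vectors $u_a$ and $v_a$ span $h$-dimensional spaces $\mathcal U_h$ and $\mathcal V_h$. Fix such a $\theta$. The image of $\Lambda_\theta$ is $\mathcal T_h(\mathcal W,\mathcal Z)|_\Omega$.

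Any directional derivative $\dot\Lambda$ with respect to $\theta$ maps $\ker\Lambda_\theta$ into this image. To see this, suppose that $\xi\in\ker\Lambda_\theta$ and that $\dot\Lambda\xi$ lies outside the image. Choose $y_i$ such that the vectors $\Lambda_\theta y_i$ form a basis of the image. For small $\varepsilon\ne0$, the vectors $(\Lambda_\theta+\varepsilon\dot\Lambda)y_i$ and $\varepsilon^{-1}(\Lambda_\theta+\varepsilon\dot\Lambda)\xi=\dot\Lambda\xi$ are independent. This contradicts maximality.

Now vary only $v_a$, in a direction $v\in\mathcal V_t$. We find that $(w_av^T)|_\Omega$ lies in the image for every $(w,z,M)\in\ker\Lambda_\theta$. The space $\mathcal W'$ is contained in the span of $\mathcal U$ and these vectors $w_a$. Together with the symmetric argument, this shows that

$$\mathcal T'=\mathcal T_h(\mathcal W,\mathcal Z)+\mathcal W'\otimes\mathcal V_t+\mathcal U_t\otimes\mathcal Z'$$

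has the same restriction to $\Omega$ as $\mathcal T_h(\mathcal W,\mathcal Z)$. Since $\mathcal T'\subseteq\mathcal T_t(\mathcal W,\mathcal Z)$, counting in adapted bases gives

$$\nu\ge\dim\mathcal T'-\dim\mathcal T_h(\mathcal W,\mathcal Z)=(t-h)\big(\dim(\mathcal W'/\mathcal U)+\dim(\mathcal Z'/\mathcal V)\big).\qquad∎$$

### B.3. Determining a Large Submatrix

We return to the setting of Lemma 3.2. Replacing $\ell$ by $\lfloor\ell\rfloor$ changes $\Phi$ by a factor of at most four, so assume that $\ell$ is an integer. Put $N=r\ell\le n$ and $f=d-1=r-s$. We will use

$$\frac s{r\ell}\le\Phi,\qquad\frac{\log(N/\delta)}{\ell^2}\lesssim\Phi.\tag{9}$$

The first inequality follows from $s/r\le\log(r/d)+1/d$. For the second, use $N\le r^2$ if $\ell\le r$, and $\ell^2\ge d\ell$ otherwise.

Realize $\mathcal U_s$ and $\mathcal V_s$ as members of independent, uniformly random complete flags $(\mathcal U_t)$ and $(\mathcal V_t)$. Almost surely, all members are in general position. Restriction to a set $I$ is then injective on $\mathcal U_t$, and preserves general position, whenever $\dim\mathcal U|_I\ge t$. The same holds for $\mathcal V_t$.

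**Lemma B.5.** *For a sample of a suitable rate $O(\Phi)$, with probability at least $1-\delta/2$ there are $I,J\subseteq[n]$ such that:*

1. *$\mathcal U|_I$ and $\mathcal V|_J$ are $(\ell/2)$-spread and have dimensions at least $r-f/4$;*
2. *every $H\in\mathcal T$ that vanishes on the sample satisfies $H|_{I\times J}\in\mathcal U|_I\otimes\mathcal V|_J$.*

*Proof.* By Edmonds (1965), a matroid on $E$ has $\ell$ disjoint bases if and only if $|S|\ge\ell\,(\mathrm{rk}\,E-\mathrm{rk}(E\setminus S))$ for all $S$. For the coordinate matroid of a subspace, this is exactly the $\ell$-spread condition. Let $I_0$ and $J_0$ be unions of $\ell$ disjoint information sets of $\mathcal U$ and $\mathcal V$. Both sets have size $N$, and $\mathcal U|_{I_0}$ and $\mathcal V|_{J_0}$ are $r$-dimensional and $\ell$-spread.

**Two direct cases.** Apply Lemma B.3 to $\mathcal T|_{I_0\times J_0}$ with $\kappa=1$. This space is always $(\ell/5)$-spread, and it is $(\ell^2/5)$-spread if $s\ell\le r$. Its dimension is at most $N^2$. If $d=1$ or $s\ell\le r$, then (4) and (9) give nullity zero at rate $O(\Phi)$, with probability at least $1-\delta/2$. We then take $I=I_0$ and $J=J_0$.

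**Parameters.** Now assume $f\ge1$ and $r<s\ell$. Set

$$g=\min\{f,s\},\qquad t_k=s+\lfloor g/2^k\rfloor,\qquad x=\min\Big\{\frac f{16r},\Big(\frac\delta N\Big)^{1/g}\Big\},\qquad L=\log\frac1x .$$

Also set $\kappa_0=1$ and $\kappa_{k+1}=x^{2^k}$. Note that

$$t_0\le\min\{r,2s\},\qquad\frac{t_0}g\le\frac{2r}f\le\frac1{8x}.\tag{10}$$

Let $K\ge0$ be the least integer with $N\kappa_{K+1}^2\le1$. If $K\ge1$, minimality gives $2^KL<\log N$. Since $\log(N/\delta)/g\le L\le2\log(N/\delta)$, in all cases

$$2^K\le g,\qquad2^KL\le2\log(N/\delta).\tag{11}$$

In particular, $g_k:=t_k-t_{k+1}\ge g/2^{k+2}$ for $k\le K$.

**Invariant.** We perform rounds $k=0,\dots,K$, each with a fresh sample. The state consists of sets $I\subseteq I_0$ and $J\subseteq J_0$, and spaces $\mathcal U|_I\subseteq\mathcal W\subseteq\mathbb R^I$ and $\mathcal V|_J\subseteq\mathcal Z\subseteq\mathbb R^J$. Before round $k$, we require the following.

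- (a) Property 1 holds, and the restricted spaces satisfy (8) with $\kappa=\kappa_k$.
- (b) Every $H\in\mathcal T$ that vanishes on the earlier samples has $H|_{I\times J}\in\mathcal W\otimes\mathcal Z$.
- (c) The state depends only on the earlier samples and on the flag members of dimension at least $t_k$.

Initially, take $I_0$, $J_0$, $\mathbb R^{I_0}$ and $\mathbb R^{J_0}$. In every round, restriction is injective on $\mathcal U_{t_k}$ and $\mathcal V_{t_k}$. For $k=0$ the restricted spaces have dimension $r$, and for $k\ge1$ we have $t_k\le r-f/2$.

**Sampling in round $k$.** By Lemma B.3, the space $\mathcal T_{t_k}(\mathcal W,\mathcal Z)$ formed from the restricted chains is $\sigma_k$-spread, where

$$\frac1{\sigma_k}=\frac{8\kappa_kt_0}N+\frac4{\ell^2}.$$

Its dimension $D_k$ is at most $2Nt_0+r^2\le3Nt_0$. Draw a sample of rate $\rho_k=16\cdot2^kL/\sigma_k$, and put $h_k=g_k\lceil N\kappa_{k+1}^2\rceil$. From (10) and $x\le1/16$,

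$$\frac{eD_k}{h_k}\le5\cdot2^k\,x^{-1-2^{k+1}}\le x^{-4\cdot2^k}.$$

By (4), the nullity is less than $h_k$, except with probability at most

$$x^{12\cdot2^kh_k}\le x^{3g}\le(\delta/N)^3 .$$

Next reveal the flag members down to dimension $t_{k+1}$. By (c), they are conditionally uniform inside $\mathcal U_{t_k}$ and $\mathcal V_{t_k}$, so Lemma B.4 applies almost surely. Replace $\mathcal W,\mathcal Z$ by the spaces $\mathcal W',\mathcal Z'$ that it provides. Since dimensions are integers,

$$\dim(\mathcal W/\mathcal U|_I)+\dim(\mathcal Z/\mathcal V|_J)<N\kappa_{k+1}^2.\tag{12}$$

Property (b) persists, by (6) and $s\le t_{k+1}$. If $k=K$, the left side of (12) is zero, which proves property 2.

**Pruning after round $k<K$.** Suppose that some $S\subseteq I$ satisfies

$$|S|<\frac\ell2\dim(\mathcal U|_I)(S)+\frac{\dim\mathcal W(S)-\dim(\mathcal U|_I)(S)}{\kappa_{k+1}}.\tag{13}$$

Delete the first such $S$ in a fixed order, restrict the spaces, and repeat until no such set remains. Do the same for $J$. Both terms on the right of (13) are nonnegative. At termination, the spaces $\mathcal U|_I$ and $\mathcal V|_J$ are therefore $(\ell/2)$-spread, and (8) holds with $\kappa_{k+1}$.

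It remains to bound the loss of dimension. A deletion lowers $\dim\mathcal U|_I$ by $\dim(\mathcal U|_I)(S)$. It lowers $\dim(\mathcal W/\mathcal U|_I)$ by the numerator of the second term in (13). Let $\Delta$ be the set of all rows deleted so far, in all rounds. Summing (13) and using (12),

$$|\Delta|\le\frac\ell2\dim(\mathcal U|_{I_0})(\Delta)+N\sum_{j\ge1}\kappa_j\le\frac{|\Delta|}2+2Nx .$$

Thus $|\Delta|\le4Nx\le f\ell/4$, and the total loss of dimension is at most $|\Delta|/\ell\le f/4$. The same holds for the columns, so the invariant is restored.

**Total cost.** There are at most $g\le N$ rounds, so the total failure probability is at most $\delta/2$. Since $\sum_k2^k\kappa_k\le2$, (11) gives

$$\sum_{k\le K}\rho_k\lesssim\frac{Lt_0}N+\frac{\log(N/\delta)}{\ell^2}.$$

As $f\ge d/2$, we have $L\le\log32+\log(r/d)+\log(n/\delta)/g$. Hence, by (10),

$$\frac{Lt_0}N\le\frac1\ell\Big(\frac{2s}r\log32+\log\frac rd+\frac{4\log(n/\delta)}d\Big).$$

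By (9), the total rate is $O(\Phi)$. ∎

### B.4. Restoring the Remaining Rows and Columns

**Lemma B.6.** *Suppose that $\mathcal V|_J$ is $(\ell/2)$-spread of dimension $r'\ge r-f/4$, and that $\mathcal V_s$ is in general position. With probability at least $1-\delta/4$, a fresh sample of a suitable rate $O(\Phi)$ has nullity zero on*

$$\mathcal S=\mathbb R^n\otimes\mathcal V_s|_J+\mathcal U\otimes\mathcal V|_J .$$

*Proof.* Put $k=r'-s+1$. Then $k\ge d/2$, and

$$r'/k\le1+2(r-d)/d\le(r/d)^2 .$$

Apply (5) to $\mathcal V|_J$ in each of the $n$ rows. With probability at least $1-\delta/8$, a first sample of rate $O(\Phi)$ leaves nullity less than $k$ in every row. The sampled positions in each row then have rank at least $s$, so they contain an information set of $\mathcal V_s$.

Let $\mathcal K\subseteq\mathcal S$ consist of the matrices that vanish on this sample. We claim that $H\in\mathcal K$ is determined by its rows in any information set $I'$ of $\mathcal U$. Suppose these rows are zero. For $z\perp\mathcal V_s|_J$, the vector $Hz\in\mathcal U$ vanishes on $I'$, so it is zero. Every row of $H$ thus lies in $\mathcal V_s|_J$ and vanishes on an information set. Hence $H=0$.

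The claim gives $\dim\mathcal K\le r^2$. For a set $S$ with row sections $S_i$, Lemma B.2 provides $I'$ with $\sum_{i\in I'}|S_i|\le|S|/\ell$. Therefore

$$\dim\mathcal K(S)\le\sum_{i\in I'}\dim(\mathcal V|_J)(S_i)\le2|S|/\ell^2 .$$

By (4), a second sample of rate $O(\log(r/\delta)/\ell^2)$ has nullity zero on $\mathcal K$ with probability at least $1-\delta/8$. ∎

*Proof of Lemma 3.2.* Take $I,J$ from Lemma B.5. Apply Lemma B.6 with this $J$, and apply its transpose with the full index set $[n]$. All three steps succeed with probability at least $1-\delta$, at total rate $O(\Phi)$. Let $H\in\mathcal T$ vanish on all the samples.

For $z\perp\mathcal V|_J$, (7) gives $H|_{[n]\times J}\,z\in\mathcal U_s$. This vector vanishes on $I$ by Lemma B.5, and restriction to $I$ is injective on $\mathcal U_s$. So the vector is zero. By (6), $H|_{[n]\times J}$ lies in $\mathcal S$, and hence is zero.

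For $y\perp\mathcal U$, the vector $H^Ty\in\mathcal V_s$ now vanishes on $J$, so it is zero. By (6), $H$ lies in $\mathcal U_s\otimes\mathbb R^n+\mathcal U\otimes\mathcal V$. The transposed application of Lemma B.6 gives $H=0$. ∎

## C. Proof of Theorem 3.4

Here $\ell=n/(\mu r)$ again. Put $y=\log n/(d+1)$ and fix $0<\varepsilon<1/2$. The assumptions give $y/\log(\mu r)\to\infty$ and $\ell=n^{1-o(1)}$. It suffices to prove that $\rho^*=(1+o(1))y/\ell$.

**Lower bound.** If $\rho\le(1-\varepsilon)y/\ell$, then $nq^{d+1}\ge n^{\varepsilon-o(1)}$ in Lemma 3.1. The worst-case success probability tends to zero.

For the upper bound, use three independent samples with rates $\varepsilon y/\ell$, $\varepsilon y/\ell$ and $(1+2\varepsilon)y/\ell$. The estimator can simulate them from their union.

**Step 1: the singular spaces on most coordinates.** Use the definitions of Section 4 with $f=0$ and the first sample, whose rate we call $\rho_1$. The space $\mathcal T(R)=\mathbb R^n\otimes\mathcal V+\mathcal U\otimes\mathbb R^n$ has dimension at most $2nr$. By Lemma B.3, it is $(\ell/5)$-spread.

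In the process of Lemma B.1, let $S(\tau)$ be the support of the subspace that vanishes on the coordinates revealed by time $\tau$. The nullity drops at rate $|S(\tau)|$, which is nonincreasing. Hence

$$\frac{\rho_1}2\,\mathbb E|S(\rho_1)|\le\mathbb E\,\nu(\rho_1/2)\le2nr\,e^{-\varepsilon y/10}.$$

By Markov's inequality, $|S(\rho_1)|\le\varepsilon^2\ell^2/(2r)$, except with probability at most $8\mu r^3e^{-\varepsilon y/10}/(\varepsilon^3y)=o(1)$.

A generic $H$ in that subspace has support $S(\rho_1)$ and rank at most $2r$. Let $I$ be the set of its rows with at most $\varepsilon\ell/(2r)$ nonzero entries. Then $|I^c|\le\varepsilon\ell$. The rows in $I$ are spanned by at most $2r$ of them, so they all vanish on a set $J$ with $|J^c|\le\varepsilon\ell$. Thus $R$ is locked on $I\times J$.

The estimator lists all triples $(I,J,X|_{I\times J})$ in which $|I^c|,|J^c|\le\varepsilon\ell$ and $X$ is locked on $I\times J$. This list is finite by Lemma 4.1, and it is independent of $A$ and $B$. Let $a_1,b_1$ be the first columns of $A,B$. The estimator selects a triple $(I,J,Y)$ with $a_1|_I\in\mathrm{col}(Y)$ and $b_1|_J\in\mathrm{row}(Y)$. By the preceding paragraph, one exists with probability $1-o(1)$.

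Every $k$-dimensional subspace of $\mathcal U$, with $k\ge1$, has at least $(k-\varepsilon)\ell$ support coordinates in $I$. So $\mathcal U|_I$ is $r$-dimensional and $(1-\varepsilon)\ell$-spread, and the same holds for $\mathcal V|_J$. Since $\mathrm{rank}(Y)\le r$, the test almost surely forces $\mathrm{col}(Y)=\mathcal U|_I$ and $\mathrm{row}(Y)=\mathcal V|_J$.

**Step 2: the submatrix.** By Lemma B.3 with $\kappa=0$, the known space $\mathcal U|_I\otimes\mathcal V|_J$ is $(\ell^2/4)$-spread. By (4), the second sample determines $R|_{I\times J}$, except with probability at most $er^2e^{-\varepsilon y\ell/4}=o(1)$.

**Step 3: the remaining coordinates.** For each $i\notin I$, there is a unique linear functional $\varphi_i$ on $\mathcal U|_I$ with $\varphi_i(u|_I)=u_i$ for all $u\in\mathcal U$. Its values are known on the restrictions of the $d$ columns of $A$. They are also known on the restriction of each column $j\in J$ of $R$ for which $(i,j)$ is in the third sample.

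Almost surely, the columns of $A$ together with any set of columns of $R$ of rank at least $r-d$ span $\mathcal U$. So $\varphi_i$ is determined unless row $i$ of the sample has nullity at least $d+1$ on $\mathcal V|_J$. By (4), this has probability at most

$$\big(er\,e^{-(1+2\varepsilon)(1-\varepsilon)y}\big)^{d+1}=n^{-1-\varepsilon+2\varepsilon^2+o(1)}=o(1/n).$$

A union bound covers all rows, and symmetrically all columns. The resulting functionals extend $R|_{I\times J}$ to $R$. The total rate is $(1+4\varepsilon)y/\ell$, and $\varepsilon$ is arbitrary. ∎
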